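# An Elementary Proof of the Relative-Error Bound for Sketched Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Liu, Lyu, King and Zhang approximate the solution of a wide ridge regression problem to relative error $\epsilon$ in $\tilde O(\mathrm{nnz}(\mathbf A)+n^3/\epsilon^2)$ time. Their algorithm applies a sparse embedding and then a subsampled randomized Hadamard transform (SRHT). The existing proofs of this guarantee depend on an embedding theorem for the SRHT, which in turn depends on a matrix Chernoff bound or on the noncommutative Khintchine inequality. We give a short, complete proof that uses neither. Its main step exchanges one sampled row for an unsampled one and applies Hölder's inequality.

The original statement needs one correction. Its SRHT size is proportional to $1/\epsilon$, and we show that the statement is false with that size. We prove it with $1/\epsilon^2$, keeping the algorithm, the numerical constants and the running time bound. Our sketch size is also independent of the number of features.

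## 1 INTRODUCTION

Let $\mathbf A\in\mathbb R^{n\times p}$ hold $n$ samples with $p\gg n$ features, let $\mathbf b\in\mathbb R^n$, and let $\lambda>0$. Ridge regression asks for

$$\mathbf x^*=\arg\min_{\mathbf x\in\mathbb R^p}\ \|\mathbf A\mathbf x-\mathbf b\|^2+\lambda\|\mathbf x\|^2=\mathbf A^T(\mathbf A\mathbf A^T+\lambda\mathbf I)^{-1}\mathbf b. \tag{1}$$

Forming $\mathbf A\mathbf A^T$ directly takes $O(n^2p)$ operations. Chen et al. [2] avoid this cost by compressing the features, first to dimension $t'$ with a sparse embedding and then to dimension $t$ with an SRHT. Let $r$ be the rank of $\mathbf A$. Their main result [2, Theorem 4] asserts that the output $\tilde{\mathbf x}$ obeys $\|\tilde{\mathbf x}-\mathbf x^*\|\le\epsilon\|\mathbf x^*\|$ with probability at least $1-\delta$, provided that

$$t'\ge 2\delta^{-1}(r^2+r)/(\epsilon/6-\epsilon^2/144)^2, \tag{2}$$

$$t\ge 72\,\epsilon^{-1}\big[\sqrt r+\sqrt{8\log(6p/\delta)}\big]^2\log(6r/\delta). \tag{3}$$

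**Our contributions.** We prove this theorem with $\epsilon^{-2}$ in place of $\epsilon^{-1}$ in Eq. (3). The change is unavoidable: the printed statement is false, and so is the statement with $\epsilon^{-\alpha}$ for any $\alpha<2$ (Section A). Nothing else is weakened. The squared bracket in Eq. (3) can even be lowered to $r+2\log(6r/\delta)$, and the running time claimed in [2] remains valid for the larger sketch.

The proof quotes no embedding theorem and no concentration theorem. It uses the spectral theorem, Gaussian moments and elementary scalar inequalities. The simplification is in the only difficult part, the analysis of the SRHT. The usual argument has three stages, each with its own theorem: bounding the largest row norm, passing to independent samples, and applying matrix concentration. We replace all three by one moment calculation (Lemma 3).

### 1.1 Related work

**Oblivious subspace embedding (OSE).** The embedding property of the sparse sketch is due to Clarkson and Woodruff [4]. Our Lemma 2 is the second-moment calculation of Nelson and Nguyen [11].

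For the SRHT, Chen et al. rely on Tropp [14]. His proof combines Ledoux's concentration inequality for convex functions [8], a union bound over rows, the Gross–Nesme comparison between sampling with and without replacement [6], and the matrix Chernoff bound. It yields a size proportional to $\epsilon^{-2}$, and the incorrect exponent enters when it is restated as [2, Theorem 2]. Cohen, Nelson and Woodruff [5, Appendix A.2] remove the dependence on the ambient dimension, for independent sampling, through the noncommutative Khintchine inequality. Yang [15] removes the factor $\log r$ for a different transform, which has two Hadamard rounds.

Our method is that of exchangeable pairs, developed for concentration by Chatterjee [1] and extended to matrices by Mackey et al. [10]. Fact 1 is a case of their Lemma 3.4. The exchange step in Lemma 3 follows the proof of their Theorem 7.1, and their Section 10 treats sampling without replacement. Bounding a moment in terms of itself is a device of Rudelson [13]. The step that we have not seen in analyses of the SRHT is the weighted Hölder estimate in Eq. (11). It averages over the signs and the sample together, so the moments of a single row suffice and no maximum over rows appears.

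**Ridge regression.** Several short reductions from the error bound to an embedding property are known. Chowdhury, Yang and Drineas [3], Kacham and Woodruff [7], and Ma, Li and Drineas [9] work, as [2] does, with the SVD of $\mathbf A$ and a perturbed inverse. Earlier, Zhang et al. [16] analyzed the same estimator for Gaussian sketches and general convex losses by duality. Our Lemma 1 is the quadratic case of their inequality, obtained here by subtracting two linear systems, and we claim no novelty for it. To give the theorem of [2], each of these reductions must still be combined with an SRHT theorem.

That subspace embeddings need order $\epsilon^{-2}$ rows is known [12], as are lower bounds for this estimator [7]. Section A gives a direct example for the particular algorithm of [2].

## 2 PRELIMINARIES

### 2.1 NOTATION

We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf M^\dagger$ is the pseudoinverse of $\mathbf M$. The order $\preceq$ is the positive semidefinite order. Logarithms are natural, and a *random sign* is uniform on $\{-1,+1\}$.

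### 2.2 SUBSPACE EMBEDDINGS

**Definition 1.** *Let the columns of $\mathbf V$ be an orthonormal basis of a subspace $\mathcal V$. The distortion of a matrix $\mathbf S$ on $\mathcal V$ is $\Delta(\mathbf S,\mathcal V)=\|\mathbf V^T\mathbf S^T\mathbf S\mathbf V-\mathbf I\|$.*

Equivalently, the distortion is the least $\eta$ such that $\big|\|\mathbf S\mathbf v\|^2-\|\mathbf v\|^2\big|\le\eta\|\mathbf v\|^2$ for all $\mathbf v\in\mathcal V$.

**Sparse embedding.** Column $i$ of $\mathbf\Phi_{\rm sparse}\in\mathbb R^{t'\times p}$ has one nonzero entry, a random sign $\sigma_i$ placed in a uniformly random row $h(i)$. All these choices are independent.

**SRHT.** Let $N$ be a power of two and let $1\le t\le N$. Set $\mathbf\Phi_{\rm srht}=\sqrt{N/t}\,\mathbf R\mathbf H\mathbf D$. Here $\mathbf D$ is a diagonal matrix of independent random signs, and $\mathbf R$ keeps the coordinates in a uniformly random $t$-element set $J\subseteq[N]$, independent of $\mathbf D$. The matrix $\mathbf H$ is the normalized Walsh–Hadamard matrix. We use only that it is orthogonal with entries $\pm N^{-1/2}$ and can be applied in $O(N\log N)$ operations.

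### 2.3 COMBINING THE TWO EMBEDDINGS

The sketch is $\mathbf S=\mathbf\Phi_{\rm srht}\mathbf\Phi_{\rm sparse}$, with independent factors and $N=t'$. If $t'$ is not a power of two, we take $N$ to be the next one and pad with zeros, which preserves all norms.

Suppose that $\Delta(\mathbf\Phi_{\rm sparse},\mathcal V)\le\eta_1$ and $\Delta(\mathbf\Phi_{\rm srht},\mathbf\Phi_{\rm sparse}\mathcal V)\le\eta_2$. The first factor changes the squared norm of a unit vector in $\mathcal V$ by at most $\eta_1$, and the second changes it by at most a further $\eta_2(1+\eta_1)$. Hence

$$\Delta(\mathbf S,\mathcal V)\le\eta_1+\eta_2+\eta_1\eta_2. \tag{4}$$

## 3 ALGORITHM AND MAIN RESULT

**Algorithm.** The algorithm of [2] draws $\mathbf S$, computes $\mathbf C=\mathbf A\mathbf S^T$, and returns

$$\tilde{\mathbf x}=\mathbf A^T(\mathbf C^{\dagger})^T\big(\lambda(\mathbf C^{\dagger})^T+\mathbf C\big)^\dagger\mathbf b. \tag{5}$$

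Substituting the thin SVD $\mathbf C=\mathbf U\mathbf\Sigma\mathbf Z^T$ turns this into

$$\tilde{\mathbf x}=\mathbf A^T\mathbf U(\mathbf\Sigma^2+\lambda\mathbf I)^{-1}\mathbf U^T\mathbf b=\mathbf A^T\mathbf\Pi\,(\mathbf C\mathbf C^T+\lambda\mathbf I)^{-1}\mathbf b, \tag{6}$$

where $\mathbf\Pi=\mathbf U\mathbf U^T$ projects onto the column space of $\mathbf C$.

**Main result.**

**Theorem 1.** *Let $\mathbf A\in\mathbb R^{n\times p}$ have rank $r\ge1$, let $\epsilon,\delta\in(0,1)$, and put $\ell=\log(6r/\delta)$. Suppose that $t'$ satisfies Eq. (2) and that*

$$t\ge72\,\epsilon^{-2}(r+2\ell)\,\ell. \tag{7}$$

*Then, with probability at least $1-\delta$, the vector in Eq. (5) satisfies*

$$\|\tilde{\mathbf x}-\mathbf x^*\|\le\epsilon\|\mathbf x^*\|$$

*for all $\mathbf b\in\mathbb R^n$ and all $\lambda>0$. If $t'=O(r^2/\epsilon^2)$ and $t=O(r\log(2r)/\epsilon^2)$, then $\tilde{\mathbf x}$ can be computed in time*

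$$O\big(\mathrm{nnz}(\mathbf A)+nr^2\log(2r/\epsilon)/\epsilon^2\big).$$

**Running times.** As in [2], we count arithmetic operations, and we absorb the $O(p)$ cost of drawing the sketch and writing the output into $\mathrm{nnz}(\mathbf A)$, the number of nonzero entries of $\mathbf A$.

Forming $\mathbf C$ costs $O(\mathrm{nnz}(\mathbf A)+nt'\log t')$. Since $\mathbf C$ has rank at most $r$, Gram–Schmidt on its columns gives $\mathbf C=\mathbf Q\mathbf B$ in $O(ntr)$ operations, where $\mathbf Q$ has at most $r$ orthonormal columns and $\mathbf Q\mathbf Q^T=\mathbf\Pi$. By Eq. (6),

$$\tilde{\mathbf x}=\mathbf A^T\mathbf Q(\mathbf B\mathbf B^T+\lambda\mathbf I)^{-1}\mathbf Q^T\mathbf b,$$

which costs a further $O(ntr+\mathrm{nnz}(\mathbf A))$. The total is $O(\mathrm{nnz}(\mathbf A)+nt'\log t'+ntr)$. This proves the time bound in Theorem 1, which is the bound of [2] without its term $n^2r\log(r)/\epsilon$.

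**Remarks.** Since $p\ge r$, the squared bracket in Eq. (3) is at least $r+8\ell$. So Eq. (3) with $\epsilon^{-2}$ implies Eq. (7), and Theorem 1 contains the corrected form of [2, Theorem 4]. With the sizes exactly as printed in [2], Theorem 1 gives relative error $\sqrt\epsilon$.

### 3.1 PROOF

Throughout, $\mathcal V\subseteq\mathbb R^p$ is the row space of $\mathbf A$. We first bound the error by the distortion on $\mathcal V$.

**Lemma 1.** *If $\Delta(\mathbf S,\mathcal V)\le\eta<1$, then $\|\tilde{\mathbf x}-\mathbf x^*\|\le\frac{\eta}{1-\eta}\|\mathbf x^*\|$.*

*Proof.* The matrix $\mathbf S$ is injective on $\mathcal V$. So $\mathbf C=\mathbf A\mathbf S^T$ has rank $r$ and the same column space as $\mathbf A$, and $\mathbf A^T\mathbf\Pi=\mathbf A^T$. By Eqs. (1) and (6), we have $\mathbf x^*=\mathbf A^T\mathbf y^*$ and $\tilde{\mathbf x}=\mathbf A^T\tilde{\mathbf y}$, where

$$\mathbf A\mathbf x^*+\lambda\mathbf y^*=\mathbf b=\mathbf A\mathbf S^T\mathbf S\tilde{\mathbf x}+\lambda\tilde{\mathbf y}.$$

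Subtract the two sides and take the inner product with $\tilde{\mathbf y}-\mathbf y^*$. With $\mathbf d=\tilde{\mathbf x}-\mathbf x^*$, this gives

$$\mathbf d^T(\mathbf S^T\mathbf S\tilde{\mathbf x}-\mathbf x^*)=-\lambda\|\tilde{\mathbf y}-\mathbf y^*\|^2\le0.$$

Now substitute $\tilde{\mathbf x}=\mathbf x^*+\mathbf d$. Since $\mathbf d$ and $\mathbf x^*$ lie in $\mathcal V$,

$$(1-\eta)\|\mathbf d\|^2\le\|\mathbf S\mathbf d\|^2\le\mathbf d^T(\mathbf I-\mathbf S^T\mathbf S)\mathbf x^*\le\eta\|\mathbf d\|\|\mathbf x^*\|. \tag{8}$$

The claim follows. □

For the sparse embedding, a second moment is enough.

**Lemma 2.** $\mathbb E\,\Delta(\mathbf\Phi_{\rm sparse},\mathcal V)^2\le(r^2+r)/t'$.

*Proof.* Let $\mathbf v_1^T,\dots,\mathbf v_p^T$ be the rows of $\mathbf V$. Then

$$\mathbf V^T\mathbf\Phi_{\rm sparse}^T\mathbf\Phi_{\rm sparse}\mathbf V-\mathbf I=\sum_{i<j}\sigma_i\sigma_j\,1_{h(i)=h(j)}\,(\mathbf v_i\mathbf v_j^T+\mathbf v_j\mathbf v_i^T).$$

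The products $\sigma_i\sigma_j$ are orthonormal random variables, so the expected squared Frobenius norm of this matrix is

$$\frac1{t'}\sum_{i\ne j}\big(\|\mathbf v_i\|^2\|\mathbf v_j\|^2+(\mathbf v_i^T\mathbf v_j)^2\big)\le\frac{\|\mathbf V\|_F^4+\|\mathbf V\mathbf V^T\|_F^2}{t'}=\frac{r^2+r}{t'}.$$

The spectral norm is at most the Frobenius norm. □

The key lemma bounds every even moment for the SRHT.

**Lemma 3.** *Let $\mathbf W\in\mathbb R^{N\times r}$ be a fixed matrix with orthonormal columns, and let $\mathbf X=\mathbf W^T\mathbf\Phi_{\rm srht}^T\mathbf\Phi_{\rm srht}\mathbf W-\mathbf I$. For even $k\ge2$, define $\mu\ge0$ by $\mathbb E\operatorname{tr}\mathbf X^k=r\mu^k$. Then*

$$\frac{\mu^2}{2+\mu}\le\frac{(k-1)(r+k)}{2t}.$$

We need two standard facts, and we prove both. In them, $k$ and $\mathbf W$ are as in the lemma.

**Fact 1.** *For symmetric matrices $\mathbf X,\mathbf X'$ of the same size,*

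$$\operatorname{tr}\big[(\mathbf X-\mathbf X')(\mathbf X^{k-1}-\mathbf X'^{\,k-1})\big]\le\tfrac{k-1}2\operatorname{tr}\big[(\mathbf X-\mathbf X')^2(\mathbf X^{k-2}+\mathbf X'^{\,k-2})\big].$$

*Proof.* For scalars, this says that the mean of the convex function $s^{k-2}$ over an interval is at most the mean of its endpoint values. For matrices, take orthonormal eigenbases, with eigenpairs $(\xi_a,\mathbf u_a)$ for $\mathbf X$ and $(\xi'_b,\mathbf u'_b)$ for $\mathbf X'$. By cyclicity of the trace, both sides expand into terms

$$\operatorname{tr}(\mathbf X^i\mathbf X'^{\,j})=\sum_{a,b}\xi_a^i\,(\xi_b')^j\,(\mathbf u_a^T\mathbf u'_b)^2.$$

So the claim is the sum of the scalar inequalities for $(\xi_a,\xi_b')$ with weights $(\mathbf u_a^T\mathbf u_b')^2$. □

**Fact 2.** *If $\boldsymbol\sigma$ is a vector of independent random signs, then $\mathbb E\|\mathbf W^T\boldsymbol\sigma\|^{2k}\le r(r+k)^{k-1}$.*

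*Proof.* Let $\mathbf g\in\mathbb R^r$ be an independent standard Gaussian vector, and let $\gamma$ be the $2k$-th moment of a standard normal variable. The average of $(\boldsymbol\sigma^T\mathbf W\mathbf g)^{2k}$ over $\mathbf g$ is $\gamma\|\mathbf W^T\boldsymbol\sigma\|^{2k}$. Its average over $\boldsymbol\sigma$ is at most $\gamma\|\mathbf W\mathbf g\|^{2k}=\gamma\|\mathbf g\|^{2k}$. Indeed, only monomials with even exponents survive in the expansion, and replacing the signs by standard normals can only increase their means. Therefore

$$\mathbb E\|\mathbf W^T\boldsymbol\sigma\|^{2k}\le\mathbb E\|\mathbf g\|^{2k}=r(r+2)\cdots(r+2k-2)\le r(r+k)^{k-1},$$

by the arithmetic–geometric mean inequality for the last $k-1$ factors. □

*Proof of Lemma 3.* Let $\mathbf w_1^T,\dots,\mathbf w_N^T$ be the rows of $\sqrt N\,\mathbf H\mathbf D\mathbf W$. Each $\mathbf w_i$ is distributed as $\mathbf W^T\boldsymbol\sigma$. Put $\mathbf P_i=\mathbf w_i\mathbf w_i^T$, $\mathbf Y=\sum_{i\in J}\mathbf P_i$ and $c_i=1_{i\in J}/t+1/N$. Then

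$$\sum_{i=1}^N\mathbf P_i=N\mathbf I,\qquad\mathbf X=\mathbf Y/t-\mathbf I,\qquad\sum_{i=1}^Nc_i\mathbf P_i=2\mathbf I+\mathbf X.$$

*Step 1: exchange one row.* Write $\sum'$ for the sum over pairs $i\in J$, $j\notin J$. Replacing $i$ by $j$ in $J$ turns $\mathbf X$ into $\mathbf X'=\mathbf X-(\mathbf P_i-\mathbf P_j)/t$. Summing over the pairs gives

$$\begin{aligned}
\sum\nolimits'(\mathbf X-\mathbf X')&=\frac{(N-t)\mathbf Y-t(N\mathbf I-\mathbf Y)}t=N\mathbf X,\\
\sum\nolimits'(\mathbf X-\mathbf X')^2&=\frac{(N-t)\sum_{i\in J}\mathbf P_i^2+t\sum_{j\notin J}\mathbf P_j^2-2\mathbf Y(N\mathbf I-\mathbf Y)}{t^2}\preceq\frac Nt\sum_{i=1}^Nc_i\mathbf P_i^2.
\end{aligned} \tag{9}$$

Here $\mathbf Y(N\mathbf I-\mathbf Y)\succeq\mathbf 0$ because $\mathbf 0\preceq\mathbf Y\preceq N\mathbf I$.

The map $(J,i,j)\mapsto((J\setminus\{i\})\cup\{j\},j,i)$ is an involution that interchanges $\mathbf X$ and $\mathbf X'$. Since $J$ is uniform, we may therefore interchange them under $\mathbb E\sum'$. Doing so before and after an application of Fact 1, we obtain

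$$\begin{aligned}
r\mu^k&=\frac1N\,\mathbb E\sum\nolimits'\operatorname{tr}\big[(\mathbf X-\mathbf X')\mathbf X^{k-1}\big]\\
&=\frac1{2N}\,\mathbb E\sum\nolimits'\operatorname{tr}\big[(\mathbf X-\mathbf X')(\mathbf X^{k-1}-\mathbf X'^{\,k-1})\big]\\
&\le\frac{k-1}{2N}\,\mathbb E\sum\nolimits'\operatorname{tr}\big[(\mathbf X-\mathbf X')^2\mathbf X^{k-2}\big]\\
&\le\frac{k-1}{2t}\,\mathbb E\sum_ic_i\|\mathbf w_i\|^2\,\mathbf w_i^T\mathbf X^{k-2}\mathbf w_i.
\end{aligned} \tag{10}$$

The first and last lines use Eq. (9), and the last also uses $\mathbf X^{k-2}\succeq\mathbf 0$.

*Step 2: apply Hölder's inequality.* Take an orthonormal eigenbasis of $\mathbf X$, with eigenpairs $(\xi_a,\mathbf u_a)$. The nonnegative weights $m_{ia}=c_i(\mathbf w_i^T\mathbf u_a)^2$ satisfy

$$\sum_am_{ia}=c_i\|\mathbf w_i\|^2,\qquad\sum_im_{ia}=2+\xi_a.$$

Apply Hölder's inequality to the weighted sum $\mathbb E\sum_{i,a}m_{ia}(\cdot)$, with exponents $k-1$ and $(k-1)/(k-2)$. The last expectation in Eq. (10) is then

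$$\mathbb E\sum_{i,a}m_{ia}\|\mathbf w_i\|^2|\xi_a|^{k-2}\le\Big(\mathbb E\sum_ic_i\|\mathbf w_i\|^{2k}\Big)^{\frac1{k-1}}\Big(\mathbb E\sum_a(2+\xi_a)|\xi_a|^{k-1}\Big)^{\frac{k-2}{k-1}}. \tag{11}$$

(For $k=2$ this is an equality, with the second factor equal to $1$.)

Each $c_i$ has mean $2/N$ and is independent of $\mathbf w_i$. By Fact 2, the first expectation on the right is at most $2r(r+k)^{k-1}\le(2+\mu)r(r+k)^{k-1}$. Jensen's inequality gives $\mathbb E\sum_a|\xi_a|^{k-1}\le r\mu^{k-1}$, so the second is at most $(2+\mu)r\mu^{k-1}$. Hence

$$r\mu^k\le\frac{k-1}{2t}\,(2+\mu)\,r\,(r+k)\,\mu^{k-2}.$$

If $\mu>0$, divide by $(2+\mu)r\mu^{k-2}$. If $\mu=0$, there is nothing to prove. □

It remains to insert the parameters.

*Proof of Theorem 1.* Put $\eta_1=\epsilon/6-\epsilon^2/144$ and $\eta_2=7\epsilon/24$. By Lemma 2, Eq. (2) and Markov's inequality, $\Delta(\mathbf\Phi_{\rm sparse},\mathcal V)\le\eta_1$ with probability at least $1-\delta/2$. Condition on such a $\mathbf\Phi_{\rm sparse}$. The space $\mathbf\Phi_{\rm sparse}\mathcal V$ then has dimension $r$.

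Apply Lemma 3 to an orthonormal basis $\mathbf W$ of this space, with $k=2\lceil\log(2r/\delta)\rceil\le2\ell$. By Eq. (7),

$$\mu^2/(2+\mu)\le\epsilon^2/72.$$

The left side increases with $\mu$, and at $\mu=7\epsilon/40$ it is at least $49\epsilon^2/3480>\epsilon^2/72$. Thus $\mu\le7\epsilon/40=\frac35\eta_2$, and Markov's inequality gives

$$\Pr(\|\mathbf X\|>\eta_2)\le r(\mu/\eta_2)^k\le r(9/25)^{k/2}\le re^{-k/2}\le\delta/2.$$

So both distortion bounds hold with probability at least $1-\delta$. In that case Eq. (4) yields

$$\Delta(\mathbf S,\mathcal V)\le\frac\epsilon6-\frac{\epsilon^2}{144}+\frac{7\epsilon}{24}+\frac{7\epsilon^2}{144}=\frac{11\epsilon+\epsilon^2}{24}\le\frac\epsilon2.$$

This event does not involve $\mathbf b$ or $\lambda$, and on it Lemma 1 gives $\|\tilde{\mathbf x}-\mathbf x^*\|\le\epsilon\|\mathbf x^*\|$. The time bound was proved above. □

## 4 EXTENSIONS

**Other embeddings.** Suppose that an arbitrary matrix $\mathbf S$ preserves norms on $\mathcal V$ within a factor $1\pm\epsilon/4$, where $\epsilon\in(0,1)$. Its distortion is at most $\epsilon/2+\epsilon^2/16\le9\epsilon/16$, and $\|\mathbf S\mathbf d\|^2\ge\frac9{16}\|\mathbf d\|^2$. The last two inequalities of Eq. (8) then give $\|\mathbf d\|\le\epsilon\|\mathbf x^*\|$. This recovers the guarantee for general OSEs [2, Lemma 1] exactly as stated there.

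**Multiple responses.** Theorem 1 holds for all targets at once. Apply it to each column of a response matrix and add the squared errors. This gives relative error $\epsilon$ in the Frobenius norm, which is the error bound of [2, Theorem 7] with the corrected sketch size.

## 5 CONCLUSIONS

With its SRHT size corrected to order $\epsilon^{-2}$, the theorem of Chen et al. follows from one inner product, one second moment and one exchange of sampled rows. The argument handles sampling without replacement directly and needs no uniform bound on row norms. It keeps the original constants and running time.

## Supplementary Material

### A Counterexample to the Printed Form of [2, Theorem 4]

This section explains why the exponent in Eq. (3) must change. It is not used in the proof of Theorem 1.

**Proposition 1.** *Let $n=1$, $p\ge2$ and $\mathbf b=\lambda=1$, and let $\mathbf A=\mathbf v^T$ with $\mathbf v=(1,1,0,\dots,0)^T/\sqrt2$. Let $t'=N$ be a power of two, and let $1\le t\le N/2$. For every $\epsilon\in(0,1)$,*

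$$\Pr\big(\|\tilde{\mathbf x}-\mathbf x^*\|\le\epsilon\|\mathbf x^*\|\big)\le\frac1N+\frac2{\sqrt t}+6\epsilon\sqrt t.$$

*Proof.* Put $z=\|\mathbf S\mathbf v\|^2$. We have $\mathbf x^*=\mathbf v/2$. Eq. (6) gives $\tilde{\mathbf x}=\mathbf v/(1+z)$ if $z>0$, and $\tilde{\mathbf x}=\mathbf 0$ if $z=0$. In both cases the relative error is $|1-z|/(1+z)$.

The event $h(1)=h(2)$ has probability $1/N$. Condition on any $\mathbf\Phi_{\rm sparse}$ outside this event, and on $\mathbf D$. The vector $\sqrt N\,\mathbf H\mathbf D\mathbf\Phi_{\rm sparse}\mathbf v$ has entries in $\{0,\pm\sqrt2\}$ and squared norm $N$, so exactly half of its entries are nonzero. If $J$ contains $K$ of these positions, then $z=2K/t\le2$.

Relative error at most $\epsilon$ therefore forces $|K-t/2|\le3\epsilon t/2$, which allows at most $3\epsilon t+1$ values of $K$. The standard estimates $\binom mj\le2^m/\sqrt m$ and $\binom N{N/2}\ge2^N/\sqrt{2N}$ show that each value $j$ has probability

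$$\frac{\binom tj\binom{N-t}{N/2-j}}{\binom N{N/2}}\le\sqrt{\frac{2N}{t(N-t)}}\le\frac2{\sqrt t}.$$

Summing over the allowed values proves the claim. □

Now fix $\delta=1/2$ and let $\epsilon\to0$. Take $p=t'$ to be the least power of two that satisfies Eq. (2) with $r=1$, so that $t'=\Theta(\epsilon^{-2})$. The least $t$ that satisfies Eq. (3) is $\Theta(\epsilon^{-1}\log(1/\epsilon))$, which is at most $t'/2$ for small $\epsilon$. By Proposition 1 the probability of success tends to $0$, whereas [2, Theorem 4] asserts that it is at least $1/2$.

The same conclusion holds if $\epsilon^{-1}$ in Eq. (3) is replaced by $\epsilon^{-\alpha}$ with $1\le\alpha<2$, since then $t\to\infty$ and $\epsilon\sqrt t\to0$. Smaller exponents only weaken the hypothesis. Thus $2$ is the least exponent for which the statement is true.
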